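# Let the Borrowers Lie: Harmless Fairness from Self-Reported Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint that equalizes the welfare of protected groups can harm the disadvantaged group if it is built on the wrong utilities. The known safeguard requires the regulator to be right about which group is disadvantaged, a fact that itself depends on private tastes. We ask what happens if borrowers state their own utilities and are free to lie. We show that the resulting mismatch is harmless: in equilibrium, no member of the truly disadvantaged group loses a loan, even if another group is much better at lying. For two groups, protection on average survives arbitrary learning and correlation, provided that nobody does worse than by always telling the truth. We characterize the score distributions for which this holds: they are exactly those lying between a uniform and an equal-revenue distribution. Finally, we show that manipulability is essential, since strategy-proof rules that equalize welfare have harmful equilibria.

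## 1 Introduction

A regulator who wants a bank to treat two groups equally must decide what to equalize. Counting approved loans ignores that a loan is a convenience for one applicant and a lifeline for another. Ben-Porat, Sandomirskiy, and Tennenholtz (2021) therefore study the *Welfare-Equalizing* (WE) constraint, under which the bank maximizes revenue subject to giving all groups the same average utility. They point out that the regulator has to assume these utilities, and that a *mismatch* with the true ones can hurt the disadvantaged group. They also prove that no harm occurs if the assumed and true utilities agree on which group is disadvantaged.

A regulator who does not know the true utilities cannot check this agreement. The borrowers do know their own utilities, so one could add a line to the loan application: *how much is this loan worth to you?* This looks reckless. Claims are hard to verify, and a privileged group may be better at fabricating them. By understating its utilities, it could pose as the disadvantaged group and turn the constraint against its intended beneficiaries.

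### 1.1 Our contribution

We keep the WE constraint unchanged and apply it to unverified reports. Our first result is that the feared outcome is not an equilibrium.

> *A mismatch created by the borrowers' own lies does not harm the truly disadvantaged group.*

The reason lies in the bank's self-interest. To raise a group's reported welfare cheaply, the bank favors the members who claim the most. Each member of a group posing as disadvantaged would therefore rather abandon the pose. The result (Theorem 5) holds for any number of groups, and the regulator needs no information about utilities or lying costs.

Equilibrium presumes that borrowers know which group the bank favors. Our second result (Theorem 10) drops this assumption for two groups. Reports may cycle or be correlated, and we require only that nobody does worse on average than by always being truthful. Let $F(t)$ be a borrower's chance of approval when the bank lowers its bar by $t$.

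> *Protection survives all such behavior exactly when $h\,t\,F(0)\le F(t)-F(0)\le h\,t\,F(t)$ for some $h>0$, over the relevant range of $t$.*

The condition covers uniform scores and the decreasing part of any log-concave density. With log-concave scores and quadratic lying costs, the disadvantaged group gains in proportion to the true welfare gap, net of these costs. With finitely many players per group, the possible harm is inversely proportional to their number.

Last, we characterize the harmless rules among all rules that use reports, for borrowers with no private information about their scores (Proposition 15).

> *If utilities can vary widely, no strategy-proof rule both equalizes welfare and is harmless in every equilibrium.*

### 1.2 Related Work on Incentives in Fair Classification

The closest work is Ben-Porat, Sandomirskiy, and Tennenholtz (2021), from which we take the model, the WE constraint, and the threshold structure of optimal classifiers (see also Corbett-Davies et al. 2017). Their mismatch is exogenous. If the assumed utilities are accurate within a factor $\alpha$, they guarantee protection when the measured welfare ratio exceeds $\alpha^2$. We need neither accuracy nor a large gap. Other welfare-based approaches also take utilities as inputs (Heidari et al. 2018; Hu and Chen 2020; Hossain, Mladenovic, and Shah 2020).

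In strategic classification, agents falsify the features that predict their quality. The effects on fairness are largely negative: manipulation burdens disadvantaged groups (Hu, Immorlica, and Vaughan 2019; Milli et al. 2019) and can make a fair classifier less fair than an unconstrained one (Estornell et al. 2021). Our agents falsify the input to the fairness constraint, and the conclusion is the opposite.

Studying the equilibria of a manipulable fair rule is a tradition going back to Hurwicz (1972); see Crawford and Varian (1979) and Velez and Thomson (2012). That strategy-proof rules can have bad equilibria is the theme of Saijo, Sjöström, and Yamato (2007). Our model of lying includes partial verification (Green and Laffont 1986) and lying costs (Kartik 2009). Li and Qiu (2026) design allocation mechanisms under costly misrepresentation, whereas our allocation is chosen by a selfish bank.

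Summing deviation inequalities to control no-regret play is the smoothness method of Roughgarden (2015). We use it to obtain a guarantee for each individual, and we show that the resulting condition is necessary.

### 1.3 Paper structure

Section 2 presents the model and Section 3 analyzes equilibria. Section 4 treats behavior out of equilibrium, and Section 5 explains why manipulability is needed. Two proofs are deferred to the appendix.

## 2 Model

**Borrowers.** There is a continuum of borrowers. Each has observable attributes $X$ and belongs to one of finitely many groups $A$, with $\pi_a=\mathbb P(A=a)\in(0,1)$. Her *type* $\theta$ is everything she knows. It includes her group, any information she has about $X$, and:

- her true expected utility $v\in[\ell,1]$ from a loan, where $\ell>0$ (rejection gives zero);
- her lying cost $\kappa:[\ell,1]\to[0,\infty]$, with $\kappa(v)=0$.

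We assume that $\kappa$ is lower semicontinuous in the report and jointly measurable. Lies may be free, costly, or impossible, and this may differ across groups. The borrower submits a report $Z\in[\ell,1]$, which depends on her type and possibly on independent randomness.

**The bank.** The bank's expected profit from a loan is an integrable *score* $r=r(X,A)$. Types carry no information on repayment beyond $(X,A)$, so a classifier $c=c(X,A,Z)\in[0,1]$ earns revenue $R(c)=\mathbb E[rc]$. The unconstrained bank lends when $r>0$.

A borrower does not know her score exactly. We assume that her *approval curve*
$$F(t)=F_\theta(t)=\mathbb P(r+t>0\mid\theta)$$
is continuous.

**The regulator.** The true and reported welfare of group $a$ are
$$W_{v,c}(a)=\mathbb E[vc\mid A=a],\qquad W_{Z,c}(a)=\mathbb E[Zc\mid A=a].$$
The regulator requires all groups to have the same reported welfare. Our benchmark is the true welfare without regulation,
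$$W^\circ(a)=\mathbb E[vF(0)\mid A=a].$$
Group $a$ is *disadvantaged* if $W^\circ(a)<W^\circ(b)$ for all $b\ne a$.

### 2.1 Bank-optimal classifiers and equilibria

A vector of *prices* $y=(y_a)$ is *balanced* if $\sum_a\pi_ay_a=0$. The following is the threshold structure of Ben-Porat, Sandomirskiy, and Tennenholtz, in the form we need.

**Proposition 1.** *For any reports, there are balanced prices $y$ and a level $w$ such that*
$$\mathbb E[ZF(y_aZ)\mid A=a]=w\quad\text{for all }a.\tag{1}$$
*For any such prices, $c=\mathbf 1\{r+y_AZ>0\}$ is the almost surely unique bank-optimal classifier.*

*Proof.* The function $\Phi(y)=\mathbb E(r+y_AZ)_+$ is convex. It is coercive on balanced vectors because $Z\ge\ell$. Ties have probability zero, so $\Phi$ is differentiable, with $\partial\Phi/\partial y_a=\pi_a\mathbb E[ZF(y_aZ)\mid A=a]$. Hence its minimizer over balanced vectors satisfies (1).

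If $c'$ equalizes reported welfare, then $R(c')=\mathbb E[(r+y_AZ)c']\le\Phi(y)$, with equality exactly when $c'=c$ almost surely. By (1), $c$ is feasible. ∎

The bank applies this threshold rule to every possible report, and a single borrower cannot move the prices.

**Definition 2.** An *equilibrium* consists of reports $Z$ and balanced prices $y$ satisfying (1), such that almost surely $Z$ maximizes $vF(y_Az)-\kappa(z)$ over $z\in[\ell,1]$.

**Proposition 3.** *An equilibrium exists.*

The proof is in Appendix A.

## 3 Mismatch Created by the Borrowers

We first show that a group as a whole can profit from a harmful lie.

**Example 4.** There are two equal groups, and scores are uniform on $[-1,1]$, so $F(t)=(1+t)/2$ there. Let $\ell=1/4$. With prices $(y,-y)$, Equation (1) gives
$$y=\frac{\mathbb E[Z\mid A=1]-\mathbb E[Z\mid A=0]}{\mathbb E[Z^2\mid A=1]+\mathbb E[Z^2\mid A=0]}.$$
Here $|y|\le1$ for all reports, since $z-z^2\le\frac14\le z'+z'^2$ on $[\frac14,1]$.

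Group 0 has $v=0.4$ and cannot lie. Group 1 has $v=0.6$ and can claim anything in $[0.3,0.6]$ for free. If all of its members claim $0.3$, then $y=-0.4$. Their approval rate rises from 50% to 56%, and that of the disadvantaged group falls to 42%.

However, any member of group 1 would be approved with probability 62% by telling the truth, so this is not an equilibrium. The equilibrium price is $y=0$. If the lowest possible claim is $0.5$ instead, the equilibrium price is $10/41$, and group 0's approval rate rises to about 55%.

### 3.1 Can lies turn the constraint against the disadvantaged group?

In the example, lies weaken the constraint and may neutralize it, but they do not reverse it. This holds in general. We need only exclude lies that are both free and without consequence for the liar.

**Theorem 5.** *Consider an equilibrium with classifier $c$ and reported welfare $w$. Suppose that each borrower either finds every lie costly or has an approval curve that is strictly increasing on $[-|y_A|,|y_A|]$. Then:*

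1. *Every member of the disadvantaged group who gets a loan without regulation still gets it. Every member's payoff, net of lying costs, is at least her unregulated payoff $vF(0)$.*
2. *For every group, $W_{v,c}(a)$ lies between $W^\circ(a)$ and $w$. The lowest true welfare does not fall, and the highest does not rise.*
3. *The bank earns at least as much as under any classifier that equalizes true welfare, even one that observes $v$.*

The proof rests on the direction of the lies.

**Lemma 6.** *Under the assumptions of Theorem 5, $y_A(Z-v)\ge0$ almost surely. Consequently,*
$$\begin{aligned}y_a>0&\implies W^\circ(a)\le W_{v,c}(a)\le w,\\ y_a<0&\implies w\le W_{v,c}(a)\le W^\circ(a).\end{aligned}\tag{2}$$

*Proof of Lemma 6.* If $y_AZ<y_Av$, switching to the truth weakly raises the approval probability and weakly lowers the lying cost. By assumption one of these changes is strict, which contradicts equilibrium.

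If $y_a>0$, then $c\ge\mathbf 1\{r>0\}$ and $Z\ge v$ in group $a$. These give the two inequalities in the first line of (2). Both are reversed if $y_a<0$. ∎

*Proof of Theorem 5.* Let $a$ be disadvantaged, and suppose $y_a<0$. Since prices are balanced, $y_b>0$ for some $b$. Then (2) gives $W^\circ(b)\le w\le W^\circ(a)$, a contradiction. Thus $y_a\ge0$, and $r>0$ implies approval. Each member can secure $vF(y_av)\ge vF(0)$ by telling the truth. This proves part 1.

Groups with price zero keep their welfare, and the others are covered by (2). If $y\ne0$, prices of both signs occur, so $\min_aW^\circ(a)\le w\le\max_aW^\circ(a)$. This proves part 2.

For part 3, let $c'$ equalize true welfare. By Proposition 1 and Lemma 6,
$$R(c)=\mathbb E(r+y_AZ)_+\ge\mathbb E(r+y_Av)_+\ge\mathbb E[(r+y_Av)c']=R(c').\qquad∎$$

Limits on lying turn the absence of harm into progress.

**Corollary 7.** *Under the assumptions of Theorem 5:*

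1. *If all lies are costly, the disadvantaged group has a strictly positive price.*
2. *If only reports in $[v/\alpha,\alpha v]$ are possible, then $W_{v,c}(a)\le\alpha^2W_{v,c}(b)$ for all groups $a,b$.*

*Proof.* If lies are costly, a group with price zero is truthful. Were this the disadvantaged group $a$, we would have $w=W^\circ(a)<W^\circ(b)$ for all $b\ne a$. Every other price would then be negative, contradicting balance. In part 2, every group's true welfare lies in $[w/\alpha,\alpha w]$. ∎

With two groups and costly lies, the sign of the price thus reveals which group is disadvantaged. This is the information that the earlier safeguard has to assume.

## 4 Protection without Equilibrium

Borrowers who do not know the prices may lie in the wrong direction, and their learning need not converge. We now allow for this.

Let there be two groups, with $\Delta=W^\circ(1)-W^\circ(0)>0$. Put $\sigma=1/\pi_0$ on group 0 and $\sigma=-1/\pi_1$ on group 1. Balanced prices have the form $y_A=\sigma\lambda$ for a scalar $\lambda$, and
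$$\mathbb E[\sigma ZF(y_AZ)]=0,\qquad\mathbb E[\sigma vF(0)]=-\Delta.\tag{3}$$

**Definition 8.** A *round* consists of arbitrary reports and balanced prices satisfying (1). A *play* is a probability distribution over rounds, and $\langle\cdot\rangle$ denotes the average over it. A type's payoff is $U=\langle\mathbb E[vF(y_AZ)-\kappa(Z)\mid\theta]\rangle$. The play is:

- *$T$-bounded* if all its prices lie in $[-T,T]$;
- *$\varepsilon$-rational* if $U\ge\langle vF(y_Av)\rangle-\varepsilon$ for every type;
- a *coarse correlated equilibrium* if $U\ge\langle vF(y_Az)\rangle-\kappa(z)$ for every type and every $z$.

Every coarse correlated equilibrium is $0$-rational. The history of learners whose average regret is at most $\varepsilon$ is $\varepsilon$-rational.

**Definition 9.** An approval curve with $F(0)>0$ is *sandwiched* on $[-T,T]$, with *rate* $h>0$, if
$$h\,t\,F(0)\le F(t)-F(0)\le h\,t\,F(t)\qquad\text{for all }|t|\le T.\tag{4}$$

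The rate must be $F'(0)/F(0)$. The condition places $F$ above the uniform curve $F(0)(1+ht)$ and, where $ht<1$, below the equal-revenue curve $F(0)/(1-ht)$.

If $F'(0)>0$, it suffices that $F$ and $1/F$ be convex on $[-T,T]$. This means that the score has a nonincreasing density there and is regular in the sense of Myerson (1981). Uniform and exponential scores qualify when $[-T,T]$ lies in their support, and normal and logistic scores qualify when it lies above their mode.

Since $F\le1$, no curve is sandwiched on the whole line, so a bound on prices is needed. In Example 4 every play is $1$-bounded, and (4) holds with $T=h=1$.

**Theorem 10.**

*(a) Suppose all approval curves are sandwiched on $[-T,T]$, with rates bounded away from $0$ and $\infty$. Let $H=\mathbb E[1/(hv)]$. In every $T$-bounded, $\varepsilon$-rational play, every type of the disadvantaged group has*
$$U\ \ge\ vF(0)-\varepsilon\left(1+\frac{hH}{\pi_0\Delta}\right).$$
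*In particular, none of them is harmed in a $T$-bounded coarse correlated equilibrium.*

*(b) Let $F$ be an approval curve with $0<F'(0)<\infty$ that is not sandwiched on $[-T,T]$. For some $\ell>0$, there is a population in which everyone has curve $F$ and all lies are costly, together with a $T$-bounded coarse correlated equilibrium in which every member of the disadvantaged group is approved with probability less than $F(0)$.*

Both parts come from one identity. Denote the slacks in (4), divided by $h$, by
$$\psi(t)=tF(t)-\frac{F(t)-F(0)}h,\qquad\chi(t)=\frac{F(t)-F(0)}h-tF(0).$$

**Lemma 11.** *In every round,*
$$\mathbb E\left[\frac{F(y_AZ)-F(y_Av)}h\right]=\lambda\Delta-\mathbb E[\psi(y_AZ)+\chi(y_Av)].$$
*This holds whether or not the curves are sandwiched, and also when $\Delta=0$.*

*Proof of Lemma 11.* By the definitions of $\psi$ and $\chi$,
$$\frac{F(y_AZ)-F(y_Av)}h=y_A\big(ZF(y_AZ)-vF(0)\big)-\psi(y_AZ)-\chi(y_Av).$$
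Substitute $y_A=\sigma\lambda$, take expectations, and use (3). ∎

The left side is a weighted total of the gains from lying. For sandwiched curves it is negative whenever $\lambda<0$: in a round that favors the wrong group, the liars lose in aggregate.

*Proof of Theorem 10.* Divide the $\varepsilon$-rationality inequality by $hv$, average over the population, and apply Lemma 11. This gives
$$\Delta\langle\lambda\rangle\ \ge\ \left\langle\mathbb E\left[\psi(y_AZ)+\chi(y_Av)+\frac{\kappa(Z)}{hv}\right]\right\rangle-\varepsilon H\ \ge\ -\varepsilon H,\tag{5}$$
where the last step uses $\psi,\chi\ge0$ on $[-T,T]$. For a type in group 0, rationality and the left inequality in (4) give
$$U\ \ge\ \langle vF(\lambda v/\pi_0)\rangle-\varepsilon\ \ge\ vF(0)+\frac{hv^2F(0)}{\pi_0}\langle\lambda\rangle-\varepsilon.\tag{6}$$
Since $v^2F(0)\le1$, part (a) follows.

For part (b), a negative slack yields a round that favors the wrong group and still pays the liars in aggregate. Rounds with tiny prices then spread this profit over all types. The construction is in Appendix B. ∎

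### 4.1 How much does the disadvantaged group gain?

The terms discarded in (5) yield a strict gain.

**Proposition 12.** *In Theorem 10(a), let $\varepsilon=0$ and suppose $\kappa(z)\ge\gamma(z-v)^2/v$ for some $\gamma>0$. Suppose also that the curves are log-concave on $[-T,T]$, and put $\beta=2$. If they are affine there, one may put $\beta=F(0)$ instead. Then every type of the disadvantaged group gains*
$$U-vF(0)\ \ge\ \frac{hv^2F(0)}{\pi_0}\cdot\frac{\Delta}{\mathbb E[\sigma^2v^2h(\beta+1/\gamma)]}.$$

*Proof.* Write $p=F(0)$. We claim that $\psi(t)\ge(F(t)-p)^2/(\beta h)$. For affine curves and $\beta=p$, this is an equality. For log-concave curves, $F(t)\le pe^{ht}$. Hence, with $x=F(t)$,
$$h\psi(t)\ge x\ln(x/p)-x+p\ge(x-p)^2/2.$$
The last step holds because the middle expression and its derivative vanish at $x=p$, and its second derivative is $1/x\ge1$.

By (3), in every round
$$\Delta=\mathbb E[\sigma(Z-v)F(y_AZ)]+\mathbb E[\sigma v(F(y_AZ)-p)].$$
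The Cauchy–Schwarz inequality and $F\le1$ give
$$\Delta^2\le\mathbb E\left[\sigma^2v^2h\Big(\frac1\gamma+\beta\Big)\right]\cdot\mathbb E\left[\frac{\gamma(Z-v)^2}{hv^2}+\frac{(F(y_AZ)-p)^2}{\beta h}\right].$$
The second factor is at most $\mathbb E[\kappa(Z)/(hv)+\psi(y_AZ)]$, whose average is at most $\Delta\langle\lambda\rangle$ by (5). Substitute the resulting bound on $\langle\lambda\rangle$ into (6). ∎

For affine curves, a regulator who knew the true utilities would induce $\lambda=\Delta/\mathbb E[\sigma^2v^2hF(0)]$, provided the corresponding prices lie in $[-T,T]$. Suppose all types have $F(0)\ge\underline p$. Then each disadvantaged borrower keeps, net of lying costs, at least the fraction $\gamma\underline p/(1+\gamma\underline p)$ of the gain this regulator would give her.

### 4.2 Finitely many players, and more groups

Suppose now that there are finitely many types, and each is a single player: a borrower, or a bloc that reports jointly. Constraint (1) holds in expectation over scores, and players take their influence on prices into account. Let $m$ be the largest share that a player has in her own group.

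**Proposition 13.** *Suppose that all report profiles lead to prices in $[-T,T]$, and that all curves have slopes between $f_->0$ and $f_+$ there. Then any play in which each player's regret in the finite game is at most $\rho$ is $\varepsilon$-rational, with*
$$\varepsilon=\rho+\frac{mf_+}{\ell^2f_-}.$$

*Proof.* On the relevant range, $\mathbb E[\sigma ZF(\sigma\lambda Z)]$ increases in $\lambda$ with slope at least $\ell^2f_-\mathbb E[\sigma^2]=\ell^2f_-/(\pi_0\pi_1)$. One player's report changes this function by at most $m$. Since $|\sigma|\pi_0\pi_1\le1$, her switch to the truth moves her price by at most $m/(\ell^2f_-)$. Her payoff after the switch is therefore within $mf_+/(\ell^2f_-)$ of $vF(y_Av)$. ∎

For sandwiched curves and $n$ equal players per group, Theorem 10(a) thus bounds the harm by $O((\rho+1/n)/\Delta)$.

Unlike Theorem 5, Theorem 10(a) does not extend to three groups.

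**Example 14.** Take three equal groups with utilities $0.2$, $0.4$, $0.6$, free lies, $\ell=0.05$, and $F(t)=(1+t)/2$. For small $\eta>0$, consider this play:

- With probability $1/5$, prices are $(-\eta,\eta,0)$ and $w=0.05$, so all reports are $0.1+o(1)$.
- With probability $4/5$, prices are $(0,\eta,-\eta)$ and $w=0.25$, so all reports are $0.5+o(1)$.

Relative to truth-telling, the approval probabilities rise by $\frac{\eta}{100}(1,1,4)+o(\eta)$, so the play is $0$-rational. Yet the disadvantaged group is approved with probability below $1/2$.

## 5 Why the Rule Must Be Manipulable

One might prefer a rule that gives nobody a reason to lie. We show that removing this incentive also removes the protection.

Fix the distribution of $(X,A)$, with two groups. Suppose that types carry no information about $X$ beyond the group, and let $p_a=\mathbb P(r>0\mid A=a)$.

A *rule* maps each pair $\nu=(\nu_0,\nu_1)$ of report distributions to a classifier. Let $q_a(z)$ be the resulting approval probability of report $z$ in group $a$, which we assume is continuous in $z$. In an equilibrium of the rule, reports maximize $vq_A(z)-\kappa(z)$.

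The rule *cuts* group $a$ at $\nu$ if $q_a<p_a$ on a set of positive $\nu_a$-measure. It is *harmless* if, for all utilities and lying costs, no equilibrium cuts the disadvantaged group. Let $\underline v_a(z)$ and $\overline v_a(z)$ be the smallest and largest elements of $\{v\in[\ell,1]:q_a(v)\le q_a(z)\}$.

**Proposition 15.** *A rule is harmless if and only if, whenever it cuts group $a$ at $\nu$,*
$$p_a\int\underline v_a\,d\nu_a\ \ge\ p_{1-a}\int\overline v_{1-a}\,d\nu_{1-a}.\tag{7}$$

*Proof.* In equilibrium $q_A(v)\le q_A(Z)$, so $\underline v_A(Z)\le v\le\overline v_A(Z)$. Hence (7) implies $W^\circ(a)\ge W^\circ(1-a)$, and the cut group is not disadvantaged.

Conversely, suppose the rule cuts $a$ at $\nu$ and (7) fails. Draw $Z$ from $\nu$. Set $v=\underline v_a(Z)$ in group $a$ and $v=\overline v_{1-a}(Z)$ in the other group. Let $\kappa$ vanish on $\{v,Z\}$ and be infinite elsewhere. Reporting $Z$ is then an equilibrium, and group $a$ is disadvantaged. ∎

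Under the WE constraint with strictly increasing curves, $q_a$ is strictly decreasing for the cut group and strictly increasing for the other. Both integrands in (7) then equal $z$, and (7) follows from the equality of reported welfare.

A rule is *strategy-proof* if the truth is optimal for every utility even when lies are free. Since everyone wants the loan, this means that each $q_a$ is constant.

**Corollary 16.** *If $\ell<\min\{p_0,p_1\}$, no strategy-proof rule is harmless and always equalizes reported welfare.*

*Proof.* Let group 0 report $\ell$ and group 1 report $1$. Equal welfare forces $q_1\le\ell<p_1$, so group 1 is cut. As $q_0$ and $q_1$ are constant, (7) reads $\ell p_1\ge p_0$, which is false. ∎

A strategy-proof rule also has a truthful equilibrium, and its harmful one relies on indifference. However, if lies cost at most $\varepsilon$, the harmful reports remain $\varepsilon$-best responses, and the harm does not shrink with $\varepsilon$. Under the assumptions of Theorem 10(a), the harm from the WE constraint is $O(\varepsilon/\Delta)$.

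## 6 Conclusions

The effect of a mismatch depends on where it comes from. An expert's error can point in either direction. A borrower's lie responds to the bank's prices, and in equilibrium it can weaken the constraint but cannot turn it against the disadvantaged group. When borrowers know the prices, this holds with no condition on the shape of the score distribution. When they only avoid regret, condition (4) is the exact boundary.

Our guarantees do not amount to exact equality of true welfare, and free lies can neutralize the constraint altogether. We also assumed a single loan product and reports that say nothing new about repayment. Relaxing the latter assumption would make each report a signal of creditworthiness, and we leave that case open.

## Appendix A: Existence of Equilibrium

*Proof of Proposition 3.* At price $t$, a type's set of best reports is nonempty and compact, and it has a closed graph in $t$. Hence the largest value of $zF(tz)$ over this set is upper semicontinuous in $t$, and the smallest is lower semicontinuous. Both are attained by measurable selections.

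Let $I_a(t)$ be the interval between the averages of these two values over group $a$. By Fatou's lemma, $I_a$ has a closed graph. By randomizing between the two selections, group $a$ can attain any reported welfare in $I_a(t)$ while best responding.

Let $K$ be the compact convex set of balanced prices with all $y_a\ge-L$. Kakutani's theorem gives $y\in K$ and $w_a\in I_a(y_a)$ such that $y$ minimizes $\sum_a\pi_ay'_aw_a$ over $y'\in K$. Thus every group with $y_a>-L$ has the smallest $w_a$.

Suppose $y_a=-L$ for some $a$. By balance, some group $b$ has $y_b\ge\pi_aL$. Then
$$w_a\le\mathbb P(r>L\ell\mid A=a),\qquad w_b\ge\ell\,\mathbb P(r>-\pi_aL\ell\mid A=b).$$
As $L\to\infty$, the first bound tends to $0$ and the second to $\ell$. For large $L$ this contradicts the minimality of $w_b$. So all prices exceed $-L$, and all $w_a$ are equal. ∎

## Appendix B: Necessity of the Sandwich Condition

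*Proof of Theorem 10(b).* Put $p=F(0)$, $f=F'(0)$, and $h=f/p$; note that $f>0$ forces $p>0$. Then $\psi(t)$ and $\chi(t)$ are $o(t)$ as $t\to0$. Since (4) fails and $F$ is continuous, there is $t^*$ with $0<|t^*|<T$ at which $\psi$ or $\chi$ is negative. Let $\zeta=|t^*|/T$.

We use two equal groups, with prices $(y,-y)$, and three types. Type $j$ has share $m_j$ in its group, and sign $s_j=1$ in group 0 or $s_j=-1$ in group 1. Constraint (1) reads
$$\sum_jm_js_jz_jF(s_jyz_j)=0.\tag{8}$$
Call $F(s_jyz_j)-F(s_jyv_j)$ the *advantage* of type $j$ in a round. We give rounds positive weights, to be normalized at the end. We first work with $\Delta=0$.

**Step 1: a round that hurts group 0 and pays the liars.** Set $y=-T$, and give this round weight 1. The group whose price has the sign of $t^*$ consists of types 1 and 2, with shares $\delta$ and $1-\delta$. The other group consists of type 3. Set
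$$(z_1,v_1)=\begin{cases}(\zeta,\delta)&\text{if }\psi(t^*)<0,\\(\delta,\zeta)&\text{otherwise,}\end{cases}\qquad z_2=v_2=\delta,\qquad v_3=\delta v_1+(1-\delta)\delta.$$
Then $\sum_jm_js_jv_j=0$, so $\Delta=0$.

For small $\delta$, the group of types 1 and 2 has reported welfare in $(0,2\delta]$. The function $zF(s_3yz)$ vanishes at $z=0$ and exceeds $2\delta$ at $z=4\delta/p$. So some $z_3\in(0,4\delta/p)$ solves (8).

Let $b_j$ be the advantages in this round. By Lemma 11,
$$S:=\sum_jm_jb_j=-h\sum_jm_j\big(\psi(s_jyz_j)+\chi(s_jyv_j)\big).$$
One of the six terms in the last sum is $\delta$ times the negative slack at $t^*$. The other five have arguments of size $O(\delta)$ and are therefore $o(\delta)$. Fix $\delta$ so small that $S>0$ and all utilities and reports lie in $(0,1)$.

**Step 2: sharing the profit.** Choose $e\in(0,S)$ with $e<p-F(-Tv_j)$ for every type $j$ in group 0. This is possible because $F$ is nondecreasing and $f>0$. Put $e_j=e$ in group 0 and $e_j=S-e$ in group 1. Then $\sum_jm_j(e_j-b_j)=0$. Define
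$$d_j=\frac{s_j(e_j-b_j)}{2Nf},$$
with $N$ so large that $v_j\pm d_j\in(0,1)$. Note that $\sum_jm_js_jd_j=0$.

Add two rounds, each of weight $N/\eta$, with $y=\pm\eta$ and reports $v_j\pm d_j$. At $\eta=0$ these reports satisfy (8), whose left side is then strictly monotone in $z_3$. By the intermediate value theorem, an $o(1)$ correction of $z_3$ restores (8) as $\eta\to0$.

In each new round, the advantage of type $j$ is $f\eta s_jd_j+o(\eta)$. Its total weighted advantage over the three rounds is therefore
$$b_j+2Nfs_jd_j+o(1)=e_j+o(1)>0.\tag{9}$$
For a type in group 0, the total weighted change in approval probability, relative to $p$, is
$$e+F(-Tv_j)-p+\frac N\eta\big(F(\eta v_j)+F(-\eta v_j)-2p\big)+o(1).\tag{10}$$
The term with $N/\eta$ tends to zero by differentiability, so (10) is negative for small $\eta$. Fix $\eta<T$ for which (9) is positive and (10) is negative. Let $L=1+2N/\eta$ be the total weight so far.

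**Step 3: deterring deviations.** Let every lie cost $k>0$, where $kL$ is smaller than $v_j$ times the advantage (9), for each $j$. Add a fourth round, of weight $M>L/k$, in which everyone is truthful and $y=0$.

Each type pays at most $kL$ in lying costs, so it strictly prefers the play to constant truth-telling. A constant lie gains at most $L$ over truth-telling and costs more than $kM>L$. Thus the play is a coarse correlated equilibrium.

**Step 4: making group 0 disadvantaged.** Raise all true utilities in group 1 by a small $\omega>0$, so that $\Delta=p\omega>0$. Keep the first three rounds, as (8) does not involve true utilities. In the fourth round, let everyone report her new utility.

At $\omega=0$, the left side of (8) for truthful reports has the sign of $y$. The fourth round therefore has a price $y_\omega$ that tends to $0$ with $\omega$.

For small $\omega$, all the strict inequalities survive. Advantages and approval probabilities change continuously, and lying costs in the play remain at most $kL$. A constant lie gains at most $L+M\big(F(|y_\omega|)-F(-|y_\omega|)\big)$, which is still less than $kM$.

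Finally, take $\ell$ below all the utilities and reports used, and normalize the weights. The result is a $T$-bounded coarse correlated equilibrium in which every type of the disadvantaged group is approved with probability less than $p$. ∎
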